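\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\NZ}{\mathcal{N}_{\Z}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\title{Optimal Second-Order Rates for Distributed Variational Inequalities
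at Nearly the Cost of One Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Second-order methods solve smooth monotone variational inequalities at the
optimal rate $T^{-5/2}$, but on a network they collect $T$ full Jacobians.
We show that, up to logarithmic factors, the volume of one Jacobian is enough
for the entire run. Suppose every local operator is monotone and has an
$L_1$-Lipschitz Jacobian on a ball around the feasible set. Then a deterministic
method reaches the gap $\widetilde O(L_1D^3T^{-5/2})$ in $T$ rounds, and the
average node sends $\widetilde O(d+T)$ vectors in total. No similarity between
the nodes is needed. Each worker smooths its operator with a Gaussian adapted to
its own curvature, and a nuclear-norm inequality for monotone operators shows
that the smoothed Jacobians can be tracked by corrections of total rank
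$\widetilde O(d)$. We also prove that, in high dimension, no protocol with
polynomially many bits has a better rate.
\end{abstract}

\noindent\textbf{Keywords:} variational inequality, distributed optimization,
quasi-Newton method, Gaussian smoothing, low-rank update, communication
complexity

\section{Introduction}

Games, robust learning problems and constrained programs can all be written as
variational inequalities (VIs)~\cite{facchinei}. For a compact convex set
$\Z\subset\R^d$ of diameter at most $D$ and a monotone operator $F$, the task is
to find $\widehat z\in\Z$ with a small gap
\[
  \Gap(\widehat z):=\sup_{z\in\Z}\ip{F(z)}{\widehat z-z}.
\]
First-order methods reduce the gap at the rate $T^{-1}$~\cite{nemirovski}. If
$\nabla F$ is $L_1$-Lipschitz, the Newton proximal extragradient method gives
$O(L_1D^3T^{-3/2})$~\cite{ms2012}. The optimal second-order rate is now known to
be $L_1D^3T^{-5/2}$. H.~Zhang et al.~\cite{hzhang} proved it up to logarithms,
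with a lower bound for adaptive oracle methods, and X.~Zhang et
al.~\cite{xzhang} independently attained it without logarithms.

When the data are spread over $M$ nodes, the operator is an average
\begin{equation}\label{eq:sum}
  F=\sum_{i=1}^Mw_iF_i,\qquad w_i>0,\qquad\sum_{i=1}^Mw_i=1,
\end{equation}
and a Jacobian costs each node $d$ vectors. The optimal methods therefore send
$dT$ vectors per node. At the other extreme, put
$\beta:=\sup_\Z\norm{\nabla F-\nabla F_1}$. Treating $F_1$ implicitly at the
server gives $O(\beta D^2/T)$ with $O(T)$ vectors~\cite{ms2011,beznosikov}.

Several approaches lie between these extremes. Compressed curvature updates give
fast local convergence in minimization~\cite{fednl}. Methods with
inexact~\cite{agafonov} or lazily refreshed~\cite{lazy} Jacobians converge
globally, but their bounds are no better than $T^{-1}$ when the number of
Jacobians is bounded. The closest work is that of Obzherin et al.~\cite{source},
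who ask whether a distributed quasi-Newton method can attain a second-order rate
for less than the price of full Jacobians. Their certified method reaches
$O(L_1D^3T^{-3/2})$ in $T$ outer iterations using Jacobian--vector products. Its
savings depend on the instance: the worst-case bound is $dT$ vectors and $dT$
rounds.

The difficulty is that the optimal methods need the Jacobian to accuracy
$L_1DT^{-3/2}$, while the Lipschitz condition lets it change by $L_1D/T$, in
every direction, at every step. This leads to three questions.

\begin{center}
\begin{minipage}{0.92\linewidth}
\centering\itshape
Does monotonicity limit the amount of new curvature a method has to learn?

Is the optimal second-order rate attainable with the volume of one Jacobian?

Can more bandwidth or more local computation give a better rate?
\end{minipage}
\end{center}

\paragraph*{Main Contributions.}
\begin{itemize}
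\item \textbf{Smoothed Jacobians change by low rank
(Section~\ref{sec:smooth}).} We prove a nuclear-norm inequality between any two
Gaussian averages of the Jacobian of a monotone operator. It controls the skew
part, on which monotonicity imposes no pointwise restriction.
\item \textbf{The optimal rate at nearly the cost of one Jacobian
(Section~\ref{sec:method}).} With $Q:=L_1D^3/\varepsilon$, our method reaches
$\Gap\le\varepsilon$ in $\widetilde O(Q^{2/5})$ rounds with
$\widetilde O(d+Q^{2/5})$ vectors per node on average. The product $dQ^{2/5}$
of the exact methods becomes a sum (Table~\ref{tab}).
\item \textbf{The number of rounds is optimal (Section~\ref{sec:lower}).} In
high dimension every protocol with polynomially many bits needs
$\Omega(\min\{\beta D^2/\varepsilon,Q^{2/5}\})$ rounds, whatever the nodes
compute.
\end{itemize}

\begin{table}[t]
\caption{Worst-case bounds for $\Gap\le\varepsilon$ under
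Assumption~\ref{ass}, without constants and logarithms. The earlier upper
bounds also hold under weaker assumptions.}
\label{tab}
\centering\small
\begin{tabular}{lcc}
\hline
Method & Rounds & Vectors per node\\
\hline
First order with similarity~\cite{ms2011,beznosikov}
 & $\beta D^2/\varepsilon$ & $\beta D^2/\varepsilon$\\
Certified residual quasi-Newton~\cite{source} & $dQ^{2/3}$ & $dQ^{2/3}$\\
Exact Jacobians~\cite{hzhang,xzhang} & $Q^{2/5}$ & $dQ^{2/5}$\\
Theorem~\ref{thm:main} & $Q^{2/5}$ & $d+Q^{2/5}$\\
\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Extrapolated proximal steps with
square-summable errors are the mechanism of~\cite{hzhang,xzhang}. Matching a
Gaussian precision to the averaged curvature, and the convexity that underlies
it, are standard in variational inference~\cite{opper,challis}. Amortized
low-rank updates, the hyperbolic cosine potential and the dyadic refresh
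schedule come from interior-point methods~\cite{karmarkar,cls,sdp,tutorial}.

\textbf{Organization.} Section~\ref{sec:setup} states the assumptions.
Sections~\ref{sec:smooth}--\ref{sec:lower} take up the three questions, and
Section~\ref{sec:limits} lists what is not covered. The appendices contain the
proofs.

\section{Problem Formulation and Communication Model}
\label{sec:setup}

Fix $z_0\in\Z$ and $L_1,D>0$.

\begin{ass}\label{ass}
On the ball $\{z:\norm{z-z_0}\le2D\}$, every $F_i$ is monotone and has an
$L_1$-Lipschitz Jacobian.
\end{ass}

The size of the data enters only through the logarithm of
\[
  K:=1+\max_i\Bigl(\frac{\norm{F_i(z_0)}}{L_1D^2}
  +\frac{\norm{\nabla F_i(z_0)}}{L_1D}\Bigr),
\]
which can be collected in one round. For matrices, $\norm\cdot$,
$\norm\cdot_{\rm F}$, $\norm\cdot_*$ and $\norm\cdot_4$ are the operator,
Frobenius, nuclear and Schatten-$4$ norms. We write $\sigma_j$ for singular
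values in decreasing order, $\ip AB=\tr A\T B$, and $\NZ$ for the normal cone.

\subsection{Communication model}

Node $i$ knows $F_i$, and node~$1$ is the server. In a round the server
broadcasts a message and every worker replies. Following~\cite{source}, we count
rounds $N_{\rm sync}$ and transmitted scalars $N_{\rm scal}$, and we do not
charge for local computation. Our count includes the broadcasts.

\subsection{Normalization and parameters}
\label{sec:norm}

At the cost of an absolute factor in $Q$, we may assume the following
(Appendix~\ref{app:norm}). We have $z_0=0$, the set $\Z$ lies in the unit ball,
and $w_i\ge1/(2M)$. Every $F_i$ is monotone on $\R^d$ with a $1$-Lipschitz
Jacobian, and $\norm{F_i(0)}+\norm{\nabla F_i(0)}\le K$.

For an integer $N\ge2$ put $\ell:=\lceil c_0\log(2dMKN)\rceil$, where $c_0$ is
a large absolute constant, and
\begin{equation}\label{eq:par}
  \nu=N^{-5/2},\quad \mu=N^{-3/2},\quad \tau=\frac\nu d,\quad
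  \gamma=\frac1{\ell N},\quad \eta=\frac1\ell,\quad
  \lambda=\ell^2,\quad \theta=\frac1{\ell^3}.
\end{equation}
The symbol $\poly$ denotes a bound $(2dMKN\ell)^c$ with an absolute exponent $c$
that does not depend on $c_0$. Finitely many such bounds occur. We choose $c_0$
last, so that $\log\poly$ is as small a fraction of $\ell$ as we need.

\section{Smoothed Jacobians change by low rank}
\label{sec:smooth}

Consider one worker and drop its index. Let $\xi$ be a standard Gaussian vector.
For a matrix $C\in\R^{d\times d}$, called a \emph{frame}, define
\[
  \bar F(z,C):=\E F(z+\sqrt\tau\,C\xi),\qquad
  J(z,C):=\nabla_z\bar F(z,C),\qquad S(z,C):=\sym J(z,C)\succeq0 .
\]
These depend on $C$ only through $CC\T$. The operator $\bar F(\cdot,C)$ is again
monotone with a $1$-Lipschitz Jacobian. Subscripts $a$ and $b$ denote evaluation
at $(z_a,C_a)$ and $(z_b,C_b)$.

\begin{teo}[Two-point inequality]\label{thm:nuclear}
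If $GG\T\preceq C_aC_a\T$ and $GG\T\preceq C_bC_b\T$, then
\begin{equation}\label{eq:nuclear}
  \norm{G\T(J_a+J_b\T)G}_*\le\tr C_a\T S_aC_a+\tr C_b\T S_bC_b
  +\tau^{-1}\ip{\bar F_b-\bar F_a}{z_b-z_a}.
\end{equation}
\end{teo}

The transpose matters: the skew part of $J_a+J_b\T$ is the \emph{difference} of
the two skew parts. As in Korn's inequality, the symmetric part controls the
variation of the skew part. The last term of~\eqref{eq:nuclear} is small between
two approximate solutions, even distant ones.

To use the inequality we adapt the frame to the curvature. The method works with
$tF$ for a slowly growing $t\in(0,1]$. Put
\[
  W(t,z,C):=C\T\bigl(tS(z,C)+\mu I\bigr)C .
\]
A triple $(t,z,C)$ with $\norm z\le2$ is \emph{balanced} if
$\norm{W-I}\le2\eta$. Since $W\succeq\mu C\T C$, a balanced triple satisfies
\begin{equation}\label{eq:bounds}
  \norm C^2\le2/\mu,\qquad \tau\norm C_{\rm F}^2\le1,\qquad
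  \norm J+\norm{\bar F}+\norm{C^{-1}}\le\poly .
\end{equation}

The server keeps a model $B$ of $J$. The \emph{error matrix} of $B$ at
$(t,z,C)$ is $tC\T(J-B)C$, and the \emph{error} is its operator norm. Suppose
that $m$ terms $\sigma_jx_jy_j\T$ of its singular value decomposition have
$\sigma_j>\delta$. The worker \emph{corrects $B$ to level $\delta$} by sending
the $2m$ vectors $\sigma_jC^{-\mathsf T}x_j/t$ and $C^{-\mathsf T}y_j$, whose
outer products are added to $B$. The new error is at most $\delta$. The frame
itself is never transmitted.

\begin{pro}[Rank of a correction]\label{pro:rank}
Let $(t_a,z_a,C_a)$ and $(t_b,z_b,C_b)$ be balanced, with $t_a\le t_b$. Put
\[
  \varrho:=\sum_j\bigl|\log\sigma_j(C_a^{-1}C_b)\bigr|,\qquad
  \Gamma:=\frac{t_a}\tau\ip{\bar F_b-\bar F_a}{z_b-z_a}+5\varrho
  +d\log\frac{t_b}{t_a}.
\]
If $B$ has error at most $\delta\le1$ at $a$, then its error matrix at $b$ has
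at most $10\ell^2\Gamma$ singular values above $\delta+c_1\eta$. Here $c_1$ is
an absolute constant independent of $c_0$.
\end{pro}

It remains to find a path of $\widetilde O(N)$ Newton steps that stays balanced
and has $\Gamma=O(d/N)$ per step, on average over the workers.

\section{The optimal rate with low-rank corrections}
\label{sec:method}

A \emph{state} consists of $t$, a point $z\in\Z$, a vector $n\in\NZ(z)$ and
frames $C_1,\dots,C_M$. Its residual $g$ and velocity $v$ are defined by
\begin{equation}\label{eq:state}
  g:=t\sum_iw_i\bar F_i(z,C_i)+n=-\nu z-\mu v .
\end{equation}
Let $\psi(x):=\lambda^{-2}(\cosh(\lambda(x-1))-1)$ and $\Psi(W):=\tr\psi(W)$.
The \emph{energy} of the state is
\[
  \En:=\frac\mu2\norm v^2+\frac\tau N\sum_iw_i\Psi\bigl(W_i(t,z,C_i)\bigr).
\]
We call the state \emph{regular} if $\En\le\nu/(2N)$. In a regular state
\begin{equation}\label{eq:regular}
  \norm v\le1/N,\qquad\norm g\le2\nu,\qquad\Psi(W_i)\le Md,\qquad
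  \norm{W_i-I}\le\eta .
\end{equation}
The last bound follows from $\cosh(\lambda\norm{W_i-I})\le1+\lambda^2Md$. Thus
one potential controls both the residual and the balance of every worker.

\subsection{One trial}

Start from a regular state with $t<1/2$, and let $h\in[h_0,1]$, where
$h_0:=e^{-\ell/10}$. The server predicts
\[
  t'=(1+\gamma h)t,\qquad \widetilde z=z+hv .
\]
Each worker takes the new frame $C_i'=C_iP_i$, where the symmetric matrix
$P_i\succ0$ solves the local equation
\begin{equation}\label{eq:frame}
  P_i^{-1}=I+\frac hN\,\psi'(W_i^+),\qquad
  W_i^+:=W_i(t',\widetilde z,C_iP_i).
\end{equation}
The Gaussian contracts where $W_i^+$ exceeds one and expands where it is below
one. We measure the change by $\chi(P):=\tr(P+P^{-1}-2I)$ and
$\bar\chi:=\sum_iw_i\chi(P_i)$.

\begin{pro}[Frame update]\label{pro:frame}
Equation~\eqref{eq:frame} has exactly one solution $P_i=P_i(h)$ with
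$\norm{C_iP_i}^2\le2/\mu$. It satisfies $\norm{W_i^+-I}\le\eta$ and
$\norm{P_i^{\pm1}}\le\poly$. For $h,h'\in[h_0,1]$,
\begin{equation}\label{eq:holder}
  \norm{P_i(h_0)-I}\le\poly\cdot h_0^{1/2},\qquad
  \norm{P_i(h)-P_i(h')}\le\poly\cdot\bigl(|h-h'|/h_0\bigr)^{1/2}.
\end{equation}
\end{pro}

The next point should solve $0\in\G(u)+\NZ(u)$ for the strongly monotone
operator
\[
  \G(u):=t'\sum_iw_i\bar F_i(u,C_i')+\nu u+\mu(v+u-\widetilde z).
\]
Let $\pi$ be the projection onto the ball of radius $\theta\mu$ around
$\widetilde z$, and put
$\G^\circ(u):=\G(\pi u)+\nabla\G(\widetilde z)(u-\pi u)$. A value of $\G$ or
$\G^\circ$ takes one round and one vector per worker. \emph{Trial $h$} has four
stages.
\begin{enumerate}
\item Worker $i$ solves~\eqref{eq:frame}. It reports $\chi(P_i)$ and the number
$m_i$ of singular values above $1/20$ in the error matrix of its model $B_i$ at
$(t',\widetilde z,C_i')$. The trial is rejected unless
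\begin{equation}\label{eq:test1}
  \bar\chi\le d/N^2,\qquad\textstyle\sum_iw_im_i\le\ell^3d/N .
\end{equation}
\item Temporary copies $\widetilde B_i$ of the models are corrected to level
$1/20$. The server forms $\widehat H:=t'\sum_iw_i\widetilde B_i+(\mu+\nu)I$.
\item Starting from $u^0=\widetilde z$, the server solves the affine problems
\begin{equation}\label{eq:inner}
  n^{j+1}:=-\G^\circ(u^j)-\widehat H(u^{j+1}-u^j)\in\NZ(u^{j+1}),
  \qquad 0\le j<\ell .
\end{equation}
\item With $z'=u^\ell$, $n'=n^\ell$ and $q:=z'-\widetilde z$, the trial is
accepted if
\begin{equation}\label{eq:test2}
  \norm q\le\theta\mu,\qquad\norm{\G(z')+n'}\le\mu e^{-\ell}.
\end{equation}
\end{enumerate}

\begin{pro}[Energy inequality]\label{pro:energy}
After an accepted trial, the energy $\En'$ of the state $(t',z',n',(C_i'))$
satisfies
\begin{equation}\label{eq:energy}
  \En'\le\En+7\gamma^2\nu h-\frac1{4h}\bigl(\mu\norm q^2+\tau\bar\chi\bigr).
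\end{equation}
\end{pro}

\begin{pro}[Short steps dissipate energy]\label{pro:accept}
Suppose that all models have error at most $1/40$ at the current state. Then
trial $h_0$ is accepted. If trial $h$ is accepted and a trial $h'$ with
$|h-h'|\le e^{-\ell}$ is rejected, then trial $h$ has
$\mu\norm q^2+\tau\bar\chi\ge\theta^2\mu^3/16$.
\end{pro}

\subsection{End-to-end communication}

For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit set to zero.
Put $\delta_0=\eta$ and $\delta_k=\delta_{k^-}+c_1\eta$. Refreshing the models
from step $k^-$ keeps the accumulated error logarithmic in $k$.

\begin{algorithm}[ht]
\caption{Smoothed quasi-Newton method}\label{alg}
\begin{algorithmic}[1]
\State Set $t=t_0:=(KN\ell)^{-5}$, $z=n=0$, $C_i=\mu^{-1/2}I$, $B_{i,0}=0$,
$k=0$.
\While{$t<1/2$}
\State Compute $v$ by~\eqref{eq:state}. Run trial $h=1$ with the models
$B_{i,k}$.
\State If it is rejected, bisect $[h_0,1]$ down to length at most $e^{-\ell}$,
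keeping the left endpoint accepted and the right one rejected. Let $h$ be the
final left endpoint.
\State Move to the state produced by trial $h$, and increase $k$ by one.
\State Obtain $B_{i,k}$ by correcting $B_{i,k^-}$ to level $\delta_k$ at the new
state.
\EndWhile
\State\Return $z$.
\end{algorithmic}
\end{algorithm}

\begin{teo}[Optimal rate at nearly the cost of one Jacobian]\label{thm:main}
Let Assumption~\ref{ass} hold and let $Q=L_1D^3/\varepsilon\ge1$. With
$N=\Theta(Q^{2/5})$, Algorithm~\ref{alg} returns a point with
$\Gap\le\varepsilon$ using
\[
  N_{\rm sync}=O\bigl(\ell^8Q^{2/5}\bigr),\qquad
  N_{\rm scal}=O\bigl(Md\,(\ell^{10}d+\ell^8Q^{2/5})\bigr),
\]
where $\ell=O(\log(2dMKQ))$.
\end{teo}

The theorem holds in every dimension. Scalars of $O(\ell)$ bits suffice
(Appendix~\ref{app:bits}). Restarts give the stronger accuracy criterion
of~\cite{hzhang,xzhang}.

\begin{cor}[Tangent residual]\label{cor:res}
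A point $z\in\Z$ with $\operatorname{dist}(0,F(z)+\NZ(z))\le\varepsilon/D$ can be
found with $N_{\rm sync}=\widetilde O(Q^{2/5})$ and
$N_{\rm scal}=\widetilde O(Md(d+Q^{2/5}))$.
\end{cor}

\section{More bandwidth does not improve the rate}
\label{sec:lower}

Our workers use their operators at many points, so oracle lower bounds do not
apply to them. The next bound restricts only the communication.

\begin{teo}[Round lower bound]\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Let
$\beta,L_1,D>0$, $T\ge1$, $b\ge2$ and $d\ge c'T^{10}\log(Tb)$. Let $M=2$ and let
$\Z$ be a ball of diameter $D$ centered at $z_0$. For every randomized protocol
with $T$ rounds and $b$ bits in total, there is an instance satisfying
Assumption~\ref{ass}, with $K=O(1)$ and
$\sup_\Z\norm{\nabla F-\nabla F_1}\le\beta$, on which the server's output obeys
\[
  \Gap(\widehat z)\ge
  c\min\Bigl\{\frac{\beta D^2}T,\ \frac{L_1D^3}{T^{5/2}}\Bigr\}
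\]
with probability at least $1/3$.
\end{teo}

First-order methods attain the first term and Algorithm~\ref{alg} attains the
second. In high dimension the round complexity is therefore
$\widetilde\Theta(\min\{\beta D^2/\varepsilon,Q^{2/5}\})$, and it is already
reached with $\widetilde O(d)$ vectors per node.

\section{Limitations}
\label{sec:limits}

\emph{(i)} Assumption~\ref{ass} is stronger than that of~\cite{source}, where
only the average is monotone, and only on $\Z$. We do not know whether
Theorem~\ref{thm:main} holds in that setting.
\emph{(ii)} Workers evaluate Gaussian averages and solve~\eqref{eq:frame}
exactly. We claim no bound on running time. The logarithmic factors are large,
and we report no experiments.
\emph{(iii)} The volume is bounded in total; a single message may be a full
matrix.
\emph{(iv)} For methods that access $F$ only through values and Jacobian
products, affine problems show that a rate depending on $L_1$ alone needs
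$\Omega(d)$ vectors~\cite{nemirovsky92}. We do not prove this for arbitrary
protocols.
\emph{(v)} All nodes take part in every round.

\section{Conclusion}

For locally monotone problems, the optimal number of rounds is compatible with
a curvature budget of polylogarithmically many Jacobians. The workers achieve
this by reporting on smoothed operators, whose Jacobians monotonicity forces to
vary slowly in rank. Removing local monotonicity and finding a practical frame
update are the main remaining questions.

\appendix

\section{Reduction to the normalized problem}
\label{app:norm}

Translate and rescale so that $z_0=0$ and $D=L_1=1$. Replace $w_i$ by
$w_i'=(w_i+1/M)/2$ and $F_i$ by $(w_i/w_i')F_i$. This preserves $F$ and at most
doubles the local constants.

Let $r_i(x)=F_i(x)-F_i(0)-\nabla F_i(0)x$. Let $\zeta$ be a fixed smooth
function of $\norm x$, equal to $1$ for $\norm x\le3/2$ and to $0$ for
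$\norm x\ge7/4$. The Jacobian of $\zeta r_i$ is bounded and Lipschitz on $\R^d$
with absolute constants. The convex function $p(x)=(\norm x-1)_+^3$ has an
$O(1)$-Lipschitz Hessian, and $\nabla^2p\succeq I/2$ for $\norm x\ge3/2$.
Consider
\[
  F_i(0)+\nabla F_i(0)x+\zeta(x)r_i(x)+c\nabla p(x).
\]
This operator equals $F_i$ on the unit ball. For $\norm x\le3/2$ it is
$F_i+c\nabla p$, whose Jacobian has a positive semidefinite symmetric part. For
$\norm x\ge3/2$ the same property holds if $c$ is a large absolute constant,
because $\sym\nabla F_i(0)\succeq0$. So it is monotone on $\R^d$. Dividing all
operators by an absolute constant completes the reduction.

\section{Proofs of the main results}

\subsection{Two couplings}

Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
  \E\bigl[F(z+\sqrt\tau C\xi)\,\xi\T\bigr]=\sqrt\tau\,J(z,C)\,C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nuclear}]
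Let $U$ be orthogonal. Let $\xi_a,\xi_b$ be centered Gaussian vectors with
covariances $C_aC_a\T-GG\T$ and $C_bC_b\T-GG\T$, independent of each other and
of $\xi$. Then
\[
  x_a=z_a+\sqrt\tau(G\xi+\xi_a),\qquad x_b=z_b+\sqrt\tau(GU\xi+\xi_b)
\]
have the two smoothing distributions. By~\eqref{eq:stein},
\begin{align*}
  \E\ip{F(x_a)}{x_a-z_a}&=\tau\tr C_a\T S_aC_a,&
  \E\ip{F(x_a)}{x_b-z_b}&=\tau\ip{G\T J_aG}U,\\
  \E\ip{F(x_b)}{x_b-z_b}&=\tau\tr C_b\T S_bC_b,&
  \E\ip{F(x_b)}{x_a-z_a}&=\tau\ip{G\T J_b\T G}U .
\end{align*}
Substitute these into $\E\ip{F(x_b)-F(x_a)}{x_b-x_a}\ge0$ and maximize over $U$.
\end{proof}

\begin{lem}\label{lem:straight}
Let $P\succ0$, $X=P-I$ and $Y=I-P^{-1}$. For all $t>0$, $z,z'$ and $C$,
\[
  0\le\frac t\tau\ip{\bar F(z',CP)-\bar F(z,C)}{z'-z}
  +\ip Y{W(t,z',CP)}-\ip X{W(t,z,C)} .
\]
Moreover $X-Y\succeq0$ and $\tr(X-Y)=\chi(P)$.
\end{lem}

\begin{proof}
Apply monotonicity of $tF$ to $z+\sqrt\tau C\xi$ and $z'+\sqrt\tau CP\xi$, which
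differ by $z'-z+\sqrt\tau CX\xi$. Take expectations and use~\eqref{eq:stein} and
$CX=CPY$. Since $X$ and $Y$ are symmetric, only the symmetric parts of the
Jacobians remain. This gives the inequality without the $\mu$ terms of $W$.
These terms contribute $\mu\ip{PYP-X}{C\T C}=\mu\norm{CX}_{\rm F}^2\ge0$.
Finally, $X-Y=P+P^{-1}-2I$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:rank}}

Multiplying a frame on the right by an orthogonal matrix changes neither the
hypotheses nor the conclusion. So assume $C_b=C_aP$ with $P$ positive and
diagonal. Put $R=\min(I,P)$, entrywise on the diagonal, and $G=C_aR$. Then
$t_aG\T(J_a+J_b\T)G=V+A$, where
\[
  V=t_aG\T(S_a+S_b)G,\qquad A=t_aG\T\skw(J_a-J_b)G .
\]
Both $t_aC_a\T S_aC_a$ and $t_aC_b\T S_bC_b$ lie between $0$ and $2I$. Hence
$0\preceq V\preceq4I$. Put $\Gamma_0=(t_a/\tau)\ip{\bar F_b-\bar F_a}{z_b-z_a}$.
Theorem~\ref{thm:nuclear} gives
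\[
  \norm{V+A}_*-\tr V\le\Gamma_0+2\tr(I-R^2)+2\tr(I-R^2P^{-2})
  \le\Gamma_0+4\varrho .
\]
Let the skew matrix $A$ have $m$ singular values above $\eta$. They belong to
$m/2$ orthogonal invariant planes. Let $U$ rotate each of these planes by the
angle $\eta/4$, in the sense of $A$, and fix their complement. Then
\[
  \norm{V+A}_*-\tr V\ge\ip AU-\ip V{I-U}
  \ge m\Bigl(\eta\sin\frac\eta4-4\bigl(1-\cos\frac\eta4\bigr)\Bigr)
  \ge\frac{m\eta^2}{10}.
\]
Thus $0\le m\le10\ell^2(\Gamma_0+4\varrho)$.

Put $r=t_b/t_a$. If $\log r>\eta$, then $d\le\ell\Gamma$ and we are done.
Otherwise write the error matrix at $b$ as
\[
  rP\bigl[t_aC_a\T(J_a-B)C_a\bigr]P
  +\bigl[W_b-rPW_aP+(r-1)\mu C_b\T C_b\bigr]-rPR^{-1}AR^{-1}P .
\]
Set to zero the rows and columns $j$ with $|\log P_{jj}|>\eta$. This is a change
of rank at most $2\ell\varrho$. On the remaining block, $r$ and the diagonal
entries of $P$ and $R$ are $1+O(\eta)$. There the first term has norm at most
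$\delta+O(\eta)$. The second has norm $O(\eta)$, by balance
and~\eqref{eq:bounds}. The third is a matrix of rank at most $m$ plus one of
norm $O(\eta)$. Since $m+2\ell\varrho\le10\ell^2\Gamma$, the claim follows. \qed

\medskip
We apply the proposition along sequences of states. Call a passage between two
states a \emph{move} if both states are balanced for every worker and have
$\norm g\le3\nu$, and if
\[
  t\le t'\le(1+\gamma)t,\qquad\norm{z'-z}\le2/N,\qquad
  C_i'=C_iP_i,\qquad\bar\chi\le d/N^2 .
\]

\begin{lem}\label{lem:moves}
If state $b$ is reached from state $a$ by $j$ moves, then
$\sum_iw_i\Gamma_i\le18jd/N$.
\end{lem}

\begin{proof}
We have $\ip{n_b}{z_b-z_a}\ge0\ge\ip{n_a}{z_b-z_a}$. So the first terms of the
$\Gamma_i$ average to at most
$\tau^{-1}\ip{(t_a/t_b)g_b-g_a}{z_b-z_a}\le12jd/N$. By Horn's inequalities for
products of singular values, $\sum_s(\log\sigma_s)_+$ is subadditive under
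matrix products. Applying this also to the inverses shows that $\varrho$ is
subadditive. For one move, $\log^2x\le x+x^{-1}-2$ gives
$\sum_iw_i\varrho_i\le\sqrt{d\bar\chi}\le d/N$. Finally,
$d\log(t_b/t_a)\le jd/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:frame}}

Drop the index $i$. For $x>0$ and $\Sigma\succeq0$ define
\begin{gather*}
  \omega_h(x)=1+\frac1\lambda
  \operatorname{arsinh}\frac{\lambda N(x^{-1/2}-1)}h,\qquad
  f_h(x)=\frac{\omega_h(x)}x,\\
  \mathcal S_h(\Sigma)=C\T\bigl(t'S(\widetilde z,C\Sigma^{1/2})+\mu I\bigr)C .
\end{gather*}
With $\Sigma=P^2$, equation~\eqref{eq:frame} says $W^+=\omega_h(\Sigma)$, that
is, $\mathcal S_h(\Sigma)=f_h(\Sigma)$. The function $\omega_h$ decreases. Since
$h\ge h_0$, it is at least $1-\eta$ everywhere and at most $1+\eta$ for
$x\ge1/\poly$. In particular $f_h$ is a decreasing homeomorphism of
$(0,\infty)$.

\emph{Existence.} On the compact convex set
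$\mathcal K=\{\Sigma\succeq0:C\Sigma C\T\preceq(2/\mu)I\}$, the map
$\mathcal S_h$ is continuous and
$\mu C\T C\preceq\mathcal S_h\preceq\poly\cdot I$. The matrix
$\Sigma'=f_h^{-1}(\mathcal S_h(\Sigma))$ satisfies
\[
  \Sigma'^{1/2}\mathcal S_h(\Sigma)\Sigma'^{1/2}=\omega_h(\Sigma')
  \succeq(1-\eta)I .
\]
Hence $\Sigma'\succeq I/\poly$, so $\omega_h(\Sigma')\preceq(1+\eta)I$, and
therefore $\Sigma'\in\mathcal K$. Brouwer's theorem gives a fixed point. Every
fixed point in $\mathcal K$ has $\norm{W^+-I}\le\eta$ and
$\norm{P^{\pm1}}\le\poly$.

\emph{Uniqueness and continuity.} Let $P_1^2,P_2^2\in\mathcal K$ be solutions
for $h$ and $h'$. Put
\[
  I+Z=(P_1^{-1}P_2^2P_1^{-1})^{1/2},\qquad
  \Sigma_s=P_1(I+sZ)^2P_1,\quad 0\le s\le1 .
\]
The matrices $I+sZ$, $\Sigma_s$ and their inverses have norm at most $\poly$.
The point $x_s=\widetilde z+\sqrt\tau CP_1(I+sZ)\xi$ is affine in $s$. So
\[
  \ip{\mathcal S_h(\Sigma_s)}{\dot\Sigma_s}
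  =\frac2\tau\,\E\ip{t'F(x_s)+\mu x_s}{\dot x_s}
\]
is nondecreasing in $s$; the identity follows from~\eqref{eq:stein}.

The scalar function $f_h(x)-(1-\eta)/x$ is nonincreasing, so its derivative as
a matrix function is a negative semidefinite form. Also
$f_h(\Sigma_s)\preceq(1+\eta)\Sigma_s^{-1}$ and $\ddot\Sigma_s\succeq0$. Hence
\begin{align*}
  \frac d{ds}\ip{f_h(\Sigma_s)}{\dot\Sigma_s}
  &\le-(1-\eta)\tr(\Sigma_s^{-1}\dot\Sigma_s)^2
    +(1+\eta)\tr\Sigma_s^{-1}\ddot\Sigma_s\\
  &=-(2-6\eta)\tr Z^2(I+sZ)^{-2}\le-\norm Z_{\rm F}^2/\poly .
\end{align*}
Since $\mathcal S_h=f_h$ at $\Sigma_0$ and $\mathcal S_{h'}=f_{h'}$ at
$\Sigma_1$, we obtain
\[
  \norm Z_{\rm F}^2/\poly
  \le\ip{\mathcal S_h(\Sigma_1)-f_h(\Sigma_1)}{\dot\Sigma_1}
  \le\poly\cdot|h-h'|/h_0 .
\]
Here we used $|\partial_h\omega_h|\le1/(\lambda h)$ and the
$\poly$-Lipschitz dependence of $\mathcal S_h$ on $h$. The square root is
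$\poly$-Lipschitz on $\{\Sigma\succeq I/\poly\}$. This proves the second bound
in~\eqref{eq:holder} and, for $h=h'$, uniqueness.

\emph{The shortest step.} Let $h=h_0$ and $\widetilde W=W(t',\widetilde z,C)$.
Then $\norm{\widetilde W-W}\le\poly\cdot h_0\le1/\lambda$. By~\eqref{eq:regular},
$\widetilde W\succeq I/2$ and $\Psi(\widetilde W)\le\poly$. Apply
Lemma~\ref{lem:straight} at scale $t'$ with both points equal to
$\widetilde z$. Since $Y=-(h/N)\psi'(W^+)$ and $\Psi\ge0$ is convex,
\[
  \tfrac12\chi(P)\le\ip{X-Y}{\widetilde W}\le\ip Y{W^+-\widetilde W}
  \le\frac hN\Psi(\widetilde W)\le\poly\cdot h_0 .
\]
Now $\norm{P-I}_{\rm F}^2\le\norm P\chi(P)$ gives the first bound. \qed

\subsection{Proof of Proposition~\ref{pro:energy}}

The frames are chosen at $\widetilde z$, but the energy is measured at
$\widetilde z+q$. The operator-norm bound on the resulting mismatch is too weak
by itself. Positivity improves it, by a matrix form of Glaeser's
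inequality~\cite{glaeser}.

\begin{lem}\label{lem:glaeser}
Let $(t,z,C)$ be balanced, $\norm q\le\theta\mu$ and
$\Delta=W(t,z+q,C)-W(t,z,C)$. Then $\norm\Delta\le2\theta$ and
$\norm\Delta_4^4\le\ell\theta^2\mu\norm q^2/\tau$.
\end{lem}

\begin{proof}
By~\eqref{eq:bounds}, $W(s):=W(t,z+sq,C)$ is $2\theta$-Lipschitz in $s\in\R$.
This gives the first bound. Write $W(s)=W(0)+s\dot W+R_s$. Express $W(s)$
through~\eqref{eq:stein} and expand $F$ to first order in $sq$. The remainder
$r$ has norm at most $s^2\norm q^2/2$, and Bessel's inequality gives
$\norm{\E[r\xi\T]}_{\rm F}^2\le\E\norm r^2$. Therefore
\[
  \norm{R_s}_{\rm F}\le\kappa s^2,\qquad\kappa:=\norm q^2/\sqrt{\tau\mu}.
\]
For $s>0$, the relation $W(\mp s)\succeq0$ gives
$\pm s\dot W\preceq2I+R_{\mp s}$. So the $j$th largest eigenvalue of
$\pm\dot W$ is at most
\[
  \inf_{s>0}\bigl(2/s+s\kappa/\sqrt j\bigr)=(64\kappa^2/j)^{1/4}.
\]
Hence $\norm{\dot W}_4^4\le128\kappa^2(1+\log d)$. Also
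$\norm{R_1}\le4\theta\le1$, so $\norm{R_1}_4^4\le\kappa^2$. Altogether
$\norm\Delta_4^4\le\ell\kappa^2\le\ell\theta^2\mu\norm q^2/\tau$.
\end{proof}

Apply Lemma~\ref{lem:straight} at scale $t'$ to each worker, average, and use
monotonicity of the normal cone. This gives
\begin{equation}\label{eq:master}
  0\le\ip{g'-(1+\gamma h)g}{z'-z}+\tau\sum_iw_i\Theta_i .
\end{equation}
Here, without the index and with $W'=W(t',z',C')$,
\[
  \Theta=\ip Y{W'-W}-\ip{X-Y}W-\gamma h\ip X{tC\T SC}.
\]

\emph{The residual term.} We have $z'-z=hv+q$. By~\eqref{eq:state}
and~\eqref{eq:test2}, $\norm{v'-v-q}\le e^{-\ell}$. Using $\norm g\le2\nu$,
\begin{align}
  \ip{g'-(1+\gamma h)g}{z'-z}
  &\le-\nu\norm{z'-z}^2+2\gamma h\nu\norm{z'-z}-\mu\ip q{hv+q}+e^{-\ell}\notag\\
  &\le2\gamma^2h^2\nu-\frac{\mu h}2\bigl(\norm{v'}^2-\norm v^2\bigr)
    -\frac\mu2\norm q^2 .\label{eq:resterm}
\end{align}
In the last step we used $2\ip qv=\norm{v+q}^2-\norm v^2-\norm q^2$ and $h\le1$.
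The errors $O(e^{-\ell})$ are at most $\gamma^2h_0^2\nu$.

\emph{The frame terms.} First, $\ip{X-Y}W\ge(1-\eta)\chi(P)$. Second,
$0\preceq tC\T SC\preceq2I$ gives
\[
  -\gamma h\ip X{tC\T SC}\le2\gamma h\tr(I-P)_+\le2\gamma h\sqrt{d\chi(P)}
  \le\tfrac14\chi(P)+4\gamma^2h^2d .
\]
Third, put $\Delta=W'-W^+$. By $Y=-(h/N)\psi'(W^+)$ and convexity of $\Psi$,
\begin{gather*}
  \ip Y{W'-W}\le-\frac hN\bigl(\Psi(W')-\Psi(W)\bigr)+\mathcal R,\\
  \mathcal R:=\frac hN\bigl(\Psi(W')-\Psi(W^+)-\ip{\psi'(W^+)}\Delta\bigr).
\end{gather*}

It remains to bound $\mathcal R$. Since $\psi''$ is convex, the divided
difference of $\psi'$ at $x,y$ is at most $(\psi''(x)+\psi''(y))/2$. Hence
\[
  \frac{d^2}{ds^2}\Psi(W^++s\Delta)\le\tr\bigl(\psi''(W^++s\Delta)\Delta^2\bigr).
\]
Lemma~\ref{lem:glaeser} gives $\lambda\norm\Delta\le1$. Moreover
$\psi''(x')\le3(1+\lambda|\psi'(x)|)$ whenever $\lambda|x'-x|\le1$. Weyl's
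inequality and von Neumann's trace inequality now yield
\[
  \mathcal R\le2\sum_j\Bigl(\frac hN+\lambda y_j\Bigr)s_j^2,\qquad
  y_j=\sigma_j(Y),\quad s_j=\sigma_j(\Delta).
\]
For each $j$,
\[
  2\frac hNs_j^2\le\gamma^2h^2+\lambda^2s_j^4,\qquad
  2\lambda y_js_j^2\le\tfrac18\min(y_j,y_j^2)+8\lambda^2s_j^4 .
\]
These are Young's inequality, except when $y_j\ge1$, where we use
$2\lambda s_j^2\le1/8$. An eigenvalue $x$ of $P^{-1}$, with $y=|1-x|$,
contributes $y^2/x\ge\frac12\min(y,y^2)$ to $\chi(P)$. So, by
Lemma~\ref{lem:glaeser} and $9\lambda^2\ell\theta^2\le1/4$,
\[
  \mathcal R\le\tfrac14\chi(P)+\gamma^2h^2d+\frac{\mu\norm q^2}{4\tau}.
\]
Collecting the three terms,
\[
  \tau\Theta\le-\frac{h\tau}N\bigl(\Psi(W')-\Psi(W)\bigr)
  -\frac\tau4\chi(P)+5\gamma^2h^2\nu+\frac\mu4\norm q^2 .
\]
Substitute this and~\eqref{eq:resterm} into~\eqref{eq:master}, and divide by
$h$. \qed

\subsection{Proof of Proposition~\ref{pro:accept}}

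Let $u_h$ be the exact solution of $0\in\G(u)+\NZ(u)$ in trial $h$, and put
\[
  \phi(h):=\max\bigl\{\norm{u_h-\widetilde z}/(\theta\mu),\
  N^2\bar\chi/d\bigr\}.
\]
We first show that the trial is accepted whenever $\phi(h)\le1/2$.

\emph{The rank test.} Consider the state $(t',u_h,-\G(u_h),(C_i'))$. Replacing
$\widetilde z$ by $u_h$ changes each $W_i$ and each error matrix by at most
$\theta$ in norm. So this state is balanced. Its residual
$-\nu u_h-\mu(v+u_h-\widetilde z)$ has norm at most $3\nu$, and it is reached by
one move. Since $1/40+c_1\eta+\theta\le1/20$, Proposition~\ref{pro:rank} and
Lemma~\ref{lem:moves} give $\sum_iw_im_i\le180\ell^2d/N$. Thus~\eqref{eq:test1}
holds.

\emph{The inner iteration.} Put $H=\nabla\G(\widetilde z)$ and
$\Lambda=\sum_iw_i(C_i'C_i'^{\mathsf T})^{-1}$. Then
$(\mu/2)I\preceq\Lambda\preceq\poly\cdot I$ and $\sym H\succeq(1-\eta)\Lambda$.
Write $\norm x_\Lambda^2=x\T\Lambda x$. By Cauchy--Schwarz,
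\[
  |x\T(H-\widehat H)y|
  \le\frac1{20}\sum_iw_i\norm{C_i'^{-1}x}\,\norm{C_i'^{-1}y}
  \le\frac1{20}\norm x_\Lambda\norm y_\Lambda .
\]
Hence $\sym\widehat H\succeq0.9\Lambda$, and~\eqref{eq:inner} is well defined.
The map $\G^\circ(u)-Hu=\G(\pi u)-H\pi u$ is $\theta\mu$-Lipschitz in the
Euclidean norm. Therefore $\G^\circ(u)-\widehat Hu$ is
$(1/20+2\theta)$-Lipschitz from $\norm\cdot_\Lambda$ to its dual norm. Comparing
two instances of~\eqref{eq:inner} by monotonicity of $\NZ$ shows that
$u^j\mapsto u^{j+1}$ contracts $\norm\cdot_\Lambda$ by the factor $1/10$.

Its fixed point is $u_h$, because $\G^\circ(u_h)=\G(u_h)$. So $u^{\ell-1}$ and
$u^\ell$ lie within $\poly\cdot10^{-\ell}$ of $u_h$, inside the ball where
$\G^\circ=\G$. Both conditions of~\eqref{eq:test2} follow.

\emph{Continuity.} The operator $\G$ is $\mu$-strongly monotone. On $\Z$ it is
$\poly$-Lipschitz in $h$ and the $P_i$, and hence so is $u_h$. For $h=0$ and
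$P_i=I$ the solution is $z$, by~\eqref{eq:state}. So~\eqref{eq:holder} gives
$\phi(h_0)\le1/2$, and trial $h_0$ is accepted. It also gives
$|\phi(h)-\phi(h')|\le1/10$ when $|h-h'|\le e^{-\ell}$.

If trial $h'$ is rejected, then $\phi(h')>1/2$ and so $\phi(h)\ge2/5$. If trial
$h$ is accepted, then $\norm{z'-u_h}\le e^{-\ell}$ by~\eqref{eq:test2} and
strong monotonicity. Thus either $\norm q\ge\theta\mu/4$ or
$\tau\bar\chi\ge\nu/(4N^2)=\mu^3/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Number of steps.} Initially, $\norm v$, $\norm{W_i-I}$ and the errors of
the models $B_{i,0}=0$ are at most $2Kt_0/\mu$. So the initial energy is at most
$\nu/(10N)$ and the errors are at most $\delta_0$.

We prove by induction that all states are regular and that $k\le33\ell^6N$.
Suppose this holds after $k$ steps, and $t<1/2$. The models have error at most
\[
  \delta_k\le\eta\bigl(1+c_1\log_2(2k+2)\bigr)\le1/40 .
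\]
By Proposition~\ref{pro:accept}, the next step is well defined. Since $t'\le1$,
the lengths of the first $k+1$ steps satisfy
$\sum\gamma h\le2\log(1/t_0)\le\ell/20$. Summing~\eqref{eq:energy} over these
steps gives
\[
  \En_{k+1}+\frac14\sum\bigl(\mu\norm q^2+\tau\bar\chi\bigr)
  \le\frac\nu{10N}+\frac{7\nu}{20N}\le\frac\nu{2N}=\frac{N\mu^3}2 .
\]
So the new state is regular. At most $\ell^2N/20$ of the steps have $h=1$. By
Proposition~\ref{pro:accept} and the last display, at most $32\ell^6N$ come from
bisection. This completes the induction and shows that the algorithm stops.

\emph{Accuracy.} In the final state let $x_i=z+\sqrt\tau C_i\xi$. For $y\in\Z$,
monotonicity and~\eqref{eq:stein} give
\[
  \ip{F_i(y)}{z-y}\le\E\ip{F_i(x_i)}{x_i-y}
  =\ip{\bar F_i(z,C_i)}{z-y}+\tau\tr C_i\T S_iC_i .
\]
Multiply by $tw_i$ and sum. Since $\ip n{z-y}\ge0$, we get
$t\ip{F(y)}{z-y}\le\norm g+2\tau d\le4\nu$. As $t\ge1/2$, this means
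$\Gap(z)\le8N^{-5/2}$. In the original units, $N=\Theta(Q^{2/5})$ suffices.

\emph{Communication.} There are $O(\ell^7N)$ trials. Each uses $O(\ell)$ rounds
and $O(\ell)$ vectors per node, together with corrections of total rank
$\sum_im_i\le2M\ell^3d/N$. A trial that fails~\eqref{eq:test1} sends no
corrections. The trials therefore cost $O(\ell^8N)$ rounds and
$O(M\ell^8N+M\ell^{10}d)$ vectors.

Every step of the algorithm is a move. By Proposition~\ref{pro:rank} and
Lemma~\ref{lem:moves}, the refresh after step $k$ has total rank at most
$360M\ell^2(k-k^-)d/N$. The difference $k-k^-$ equals $2^j$ only for multiples
of $2^j$, so $\sum_k(k-k^-)=O(\ell^7N)$. The refreshes add $O(M\ell^9d)$ vectors
and $O(1)$ rounds per step. \qed

\begin{proof}[Proof of Corollary~\ref{cor:res}]
Extend the operators to $\R^d$ as in Appendix~\ref{app:norm}. Add
$\sigma(z-z_0)$ to each, with $\sigma=\varepsilon/(2D^2)$. Let $F^\sigma$ be the
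new average and $z^\sigma$ its solution on $\Z$. Suppose a point of $\Z$ within
distance $R\le D$ of $z^\sigma$ is known. Intersect $\Z$ with the ball of radius
$R$ around it. Testing the gap at the midpoint of $\widehat z$ and $z^\sigma$
gives $\Gap(\widehat z)\ge\sigma\norm{\widehat z-z^\sigma}^2/4$. So accuracy
$\sigma R^2/16$ halves $R$, and Theorem~\ref{thm:main} provides it with
parameter $O(Q)$.

Let $L_0=O(KL_1D)$ be a Lipschitz constant of $F^\sigma$ on $\Z$. One projected
step of size $1/L_0$ moves the point by at most $3R$. It yields tangent residual
at most $6L_0R$ for $F^\sigma$, and at most $6L_0R+\sigma D$ for $F$. Hence
$O(\log(2KQ))$ restarts suffice.
\end{proof}

\subsection{Finite precision}
\label{app:bits}

By~\eqref{eq:bounds}, every transmitted scalar has magnitude at most $\poly$.
The values of $h$ and $t'$ are determined by the accept--reject bits. Round all
other scalars to multiples of $e^{-3\ell}$, and keep~\eqref{eq:state} as the
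exact definition of $v$. Then predictions, operator values, values of $\chi$
and model errors change by at most $e^{-2\ell}$.

These changes do not accumulate, because $v$ is recomputed at each state and
corrections are taken against the stored rounded models. They are absorbed by
the $O(e^{-\ell})$ term in~\eqref{eq:resterm}, by the margins in the proof of
Proposition~\ref{pro:accept}, and by slightly larger constants in $\delta_k$ and
Lemma~\ref{lem:moves}. In~\eqref{eq:holder}, $|h-h'|$ becomes
$|h-h'|+O(e^{-2\ell})$. So $O(\ell)$ bits per scalar suffice.

\section{A round lower bound for arbitrary protocols}

We combine a chain of flat gates, as in~\cite{hzhang}, with pointer chasing. Two
players hold $f_1,f_2:[n]\to[n]$. Let $p_0=1$, and let $p_j=f_1(p_{j-1})$ for
odd $j$ and $p_j=f_2(p_{j-1})$ for even $j$. Nisan and Wigderson~\cite{nw}
proved that a randomized protocol with at most $k-2$ messages that outputs $p_k$
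with probability at least $2/3$ needs $\Omega(n/k^2)-O(k\log n)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By adjusting $c$ and $c'$ we may assume that $T$ is large. Put
\[
  k=2T+6,\quad n=(bk)^8,\quad\alpha=\frac1{2\sqrt k},\quad
  \kappa=\frac\alpha{12k},\quad s=\frac{32}{\kappa^2},\quad
  \delta=\frac{\kappa^3}{64}.
\]

\emph{The operators.} To each word $a$ over $[n]$ of length at most $2k$, assign
a unit vector $u_a\in\R^d$, with $|\ip{u_a}{u_{a'}}|\le\delta$ for $a\ne a'$.
Random vectors show that this is possible in dimension
$O(\delta^{-2}k\log n)=O(T^{10}\log(Tb))$. Any $2s$ of these vectors have a Gram
matrix of norm at most $1+\kappa$. Hence, if $\norm z\le4$, fewer than $s$ words
are \emph{active} at $z$, meaning that $\ip{u_a}z\ge\kappa$.

For a word $a$ of length $|a|<2k$ with last letter $x$, let $a^+$ append
$f_1(x)$ if $|a|$ is even and $f_2(x)$ otherwise. For the empty word take $x=1$.
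Let $\varphi$ vanish on $(-\infty,\kappa]$, with $\varphi'$ growing linearly
from $0$ to $1$ on $[\kappa,2\kappa]$ and equal to $1$ afterwards. Take
$w_1=w_2=1/2$, let $\Z$ be the unit ball, and set
\[
  F_i(z)=(1+\kappa)z-\alpha u_\varnothing
  -2\sum_{\substack{|a|<2k\\|a|\equiv i-1\ (\mathrm{mod}\ 2)}}
  \varphi(\ip{u_a}z)\,u_{a^+}.
\]
The operator $F_i$ depends only on $f_i$. The pairs $\{a,a^+\}$ in its sum are
disjoint. Summing over the active ones,
\[
  2\sum|\ip{u_a}x\ip{u_{a^+}}x|\le(1+\kappa)\norm x^2 .
\]
So $F_i$ is monotone for $\norm z\le4$. The same Gram bound shows that on this
ball $\norm{\nabla F_i}\le6$ and $\nabla F_i$ is $(4/\kappa)$-Lipschitz.

\emph{The gap.} Let $a_j=(p_1,\dots,p_j)$. Define $y_0=\alpha$,
$y_j=\varphi(y_{j-1})$ for $1\le j\le k$, and $y_j=\varphi(y_{j-1})-\kappa$ for
$k<j\le2k$. Then $\alpha/2\le y_j\le\alpha$, and $y=\sum_jy_ju_{a_j}$ lies in
$\Z$. Up to an error $k\delta<\kappa$, the product $\ip{u_a}y$ equals $y_j$ for
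$a=a_j$ and zero for all other words. Hence
\[
  \Bigl\|F(y)+\kappa\sum_{j>k}u_{a_j}\Bigr\|\le\kappa+2k^2\delta\le2\kappa .
\]
Suppose that no $a_j$ with $j>k$ is active at $\widehat z\in\Z$. Then
\[
  \Gap(\widehat z)\ge\ip{F(y)}{\widehat z-y}
  \ge\kappa k(\alpha/2-2\kappa)-4\kappa\ge\frac1{400k}.
\]

\emph{The reduction.} Suppose a protocol reaches a smaller gap with probability
at least $2/3$ on every such instance. After it ends, the server lists the words
that are active at $\widehat z$, have length at least $k$, and are consistent
with $f_1$. It sends this list, which takes $O(k^4\log n)$ bits. The worker
picks a word that is also consistent with $f_2$ and announces its $k$th letter.
If the gap is below $1/(400k)$, such a word exists and the letter is $p_k$. This
solves pointer chasing with at most $2T+2$ messages and $b+O(k^4\log n)$ bits,
which contradicts~\cite{nw}.

Finally, replace $F_i(z)$ by $(\sigma D/2)F_i(2z/D)$, with
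$\sigma=\min\{\beta/12,\,L_1D\kappa/8\}$. The new instance satisfies the
hypotheses on the ball of diameter $D$, and gaps are multiplied by
$\sigma D^2/4$. Since $\kappa=\Theta(T^{-3/2})$, the theorem follows.
\end{proof}

\end{document}
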